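\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JUS}{\mathsf{JUS}}
\newcommand{\JUSP}{\mathsf{JUSP}}
\newcommand{\PAL}{\mathsf{PAL}}
\newcommand{\JPAL}{\mathsf{JPAL}}
\newcommand{\OPAL}{\mathsf{OPAL}}
\newcommand{\Taut}{\mathsf{Taut}}
\newcommand{\App}{\mathsf{App}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Indep}{\mathsf{Indep}}
\newcommand{\Funct}{\mathsf{Funct}}
\newcommand{\Norm}{\mathsf{Norm}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Pub}{\mathsf{Pub}}
\newcommand{\Pers}{\mathsf{Pers}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\pub}{\mathsf{pub}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
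\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Realizing Higher-Order Announcements\\ by Belief Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known realization theorems for public announcement logic exclude announcements that speak about beliefs. We remove this restriction for the single-agent Gerbrandy--Groeneveld logic over $\mathsf{K}$. Our justification logic is a variant of Lehmann and Studer's logic of belief expansion in subset models, with an invertible sum and a term witnessing that updates are public. For any axiomatically appropriate constant specification, every modal formula has a realization that keeps its meaning on Kripke models and is provable exactly if the formula is valid. This realization ignores polarities and is in general not normal.

We also settle the realization problem for the earlier systems $\JPAL(\mathsf{K})$ and $\OPAL(\mathsf{K})$. Neither realizes all valid formulas. However, $\OPAL(\mathsf{K})$ normally realizes those without modalities in announcements, which answers a question of Bucheli, Kuznets, and Studer.
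\end{abstract}

\section{Introduction}

In justification logic, every belief comes with a reason. One writes $t:A$ where modal logic writes $\Box A$, and the term $t$ records how the belief was obtained~\cite{AF19,KS19}. The two languages are connected by realization theorems, the first of which is due to Artemov~\cite{Art01}. Such a theorem says that the boxes of a valid modal formula can be replaced with terms so that the result is provable. The usual proofs rely on polarities: negative boxes become distinct variables, and positive boxes become terms computed from these variables. Realizations of this kind are called \emph{normal}.

The basic modal logic of belief change is public announcement logic~\cite{Pla89,GG97}. We consider the single-agent version of Gerbrandy and Groeneveld over $\mathsf{K}$ and denote it by $\PAL$. The search for an explicit counterpart of public announcement logic began in~\cite{BKRSS10,BKS11} and led to the systems $\JPAL(\mathsf{K})$ and $\OPAL(\mathsf{K})$ of Bucheli, Kuznets, and Studer~\cite{BKS14}, here called $\JPAL$ and $\OPAL$. They realize in $\JPAL$ the valid formulas that have no box within an announcement, and they leave open whether the same can be done in $\OPAL$. The restriction excludes all announcements about beliefs, Moore sentences among them.

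A box within an announcement has no polarity, and we will see that this defeats the two systems and not only the known proofs. The formula
\begin{equation}\label{eq:counter}
[\Box Q](P\leftrightarrow\Box P)\ \to\ [\Box\lnot\lnot Q](P\leftrightarrow\Box P)
\end{equation}
is valid since its two announcements are equivalent. To realize it, one needs terms $s$ and $t$ for which $s:Q$ and $t:\lnot\lnot Q$ are provably equivalent. But the usual operations only pass evidence from shorter terms to longer ones.

A second line of work treats the update itself as evidence. Kuznets and Studer~\cite{KS13} introduced terms $\up(C)$ that justify $C$ after an expansion with $C$. To obtain a better account of higher-order beliefs, Lehmann and Studer~\cite{LS23} interpreted these terms in subset models~\cite{LS19,Leh21}, where a term denotes a set of worlds. They remark that hyperintensionality blocks the usual reduction of updates in their logic $\JUS$. As in~\cite{Ren12,KS13}, application in $\JUS$ is annotated with a formula. It is also \emph{invertible}:
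\[
t:(A\to B)\land s:A\ \leftrightarrow\ t\cdot_A s:B.
\]
In~\cite{LS23} the direction from right to left serves as a minimality condition. Our starting point is that it also removes the obstacle in~\eqref{eq:counter}. If the constant $c$ justifies $Q\to\lnot\lnot Q$, then $x:Q$ is equivalent to $c\cdot_Q x:\lnot\lnot Q$.

We turn this observation into what is, to our knowledge, the first realization theorem for all of $\PAL$. The target is a variant $\JUSP$ of $\JUS$. It has the same update operation on subset models, an invertible sum, and a term $\pub$ that witnesses the publicity of updates. Our results are the following.
\begin{enumerate}
\item For any axiomatically appropriate constant specification, every modal formula $\varphi$ has a realization $\varphi^r$ that is provable in $\JUSP$ if and only if $\varphi$ is valid (Theorem~\ref{th:main}). It is in general not normal, but it is \emph{faithful}: on Kripke models, each subformula keeps its meaning. A box in the scope of the realized announcements $C_1,\ldots,C_k$ becomes a term
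\begin{equation}\label{eq:ramsey}
g\cdot_A s\cdot_{C_1}\up(C_1)\cdot_{C_2}\ \cdots\ \cdot_{C_k}\up(C_k),
\end{equation}
where $g$ is ground and $s$ does not mention updates. This extends the term $s\cdot_C\up(C)$ of the explicit Ramsey principle in~\cite{KS13,LS23} to iterated and higher-order announcements.
\item Formula~\eqref{eq:counter} has no provable realization in $\JPAL$ or $\OPAL$, normal or not (Theorem~\ref{th:negative}).
\item Every valid formula without boxes in announcements has a provable normal realization in $\OPAL$ (Theorem~\ref{th:opal}).
\end{enumerate}

The main step is Theorem~\ref{th:static}, which realizes any finite fragment of $\mathsf{K}$ with a single term for each boxed formula, at all polarities and depths. It uses the familiar description of belief by excluded types of worlds, as in modal normal forms~\cite{Fin75}. A related explicit logic is that of Baltag, Renne, and Smets~\cite{BRS15}. It treats conditional belief by means of certificate terms, but it has no announcement operators.

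Sections~\ref{sec:syntax}--\ref{sec:sound} present $\JUSP$, its models, and soundness. The realization theorem is stated in Section~\ref{sec:faithful} and proved in Sections~\ref{sec:static} and~\ref{sec:dynamic}. Section~\ref{sec:old} deals with $\JPAL$ and $\OPAL$.

\section{Syntax}\label{sec:syntax}

We use countably many constants $c_i$, variables $x_i$, and atomic propositions $P_i$. Atomic terms $a$, terms $t$, and formulas $A$ are given by
\begin{align*}
a&::=c_i\mid x_i\mid\pub\mid\up(A),\\
t&::=a\mid t\cdot_A t\mid t+t,\\
A&::=P_i\mid\lnot A\mid A\to A\mid t:A\mid[A]A.
\end{align*}
The other connectives are abbreviations. Implication associates to the right and application to the left. The letters $\tau$ and $\rho$ denote finite, possibly empty, sequences of formulas. For $\tau=C_1,\ldots,C_k$ we write $[\tau]A$ for $[C_1]\ldots[C_k]A$.

When we say that a symbol or a term occurs in an expression, we include occurrences in annotations and in arguments of $\up$. A term or formula is \emph{static} if neither $\up$, nor $\pub$, nor any operator $[C]$ occurs in it. A term is \emph{ground} if it is built from constants and $\pub$ by application, with arbitrary annotations.

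\begin{definition}[Report]
Every formula $[\tau]\up(C):C$ is a \emph{report}. If $U$ is a report, then so is every formula $[\tau]\pub:U$.
\end{definition}

Note that $[C]U$ is a report whenever $U$ is. The axioms of $\JUSP$ are:
\begin{align}
&[\tau]A\quad\text{for propositional tautologies $A$}\tag{$\Taut$}\\
&[\tau](t:(A\to B)\land s:A\leftrightarrow t\cdot_A s:B)\tag{$\App$}\\
&[\tau](s:A\lor t:A\leftrightarrow(s+t):A)\tag{$\Sum$}\\
&[\tau]([C]A\leftrightarrow A)\quad\text{if $\up(C)$ does not occur in $A$}\tag{$\Indep$}\\
&[\tau]([C]\lnot A\leftrightarrow\lnot[C]A)\tag{$\Funct$}\\
&[\tau]([C](A\to B)\leftrightarrow([C]A\to[C]B))\tag{$\Norm$}
\end{align}

\begin{definition}[Constant Specification~\cite{LS23}]\label{def:cs}
A \emph{constant specification} $\CS$ is a set of pairs $(c,\,[\tau_1]d_1:\ldots:[\tau_n]d_n:A)$, where $n\geq0$, the terms $c,d_1,\ldots,d_n$ are constants, and $A$ is an axiom. It is \emph{axiomatically appropriate} if every axiom $A$ has a constant $c$ with $(c,A)\in\CS$, and for all $(c,B)\in\CS$ and all $\tau$ there is a constant $d$ with $(d,[\tau]c:B)\in\CS$.
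\end{definition}

We fix an axiomatically appropriate $\CS$. The rules of $\JUSP$ are modus ponens, axiom necessitation, which yields $[\tau]c:A$ for $(c,A)\in\CS$, and
\[
\frac{[\tau](C\to[C][\rho]C)}{[\tau][C][\rho]\,\up(C):C}\ (\Up)
\qquad\qquad
\frac{[\tau]U}{[\tau]\,\pub:U}\ (\Pub)\quad\text{for reports $U$.}
\]
We write $\vdash A$ if $A$ is derivable, and $\vdash_0A$ if $A$ has a derivation that consists of static formulas.

Rule $(\Up)$ says that $\up(C)$ remains a reason for $C$ as long as later updates cannot falsify $C$. For empty $\rho$ its premise follows from $(\Indep)$, and we recover the axiom $[\tau][C]\up(C):C$ of $\JUS$. The rule also takes the place of the persistence axiom of $\JUS$, see Remark~\ref{rem:pers}. The term $\pub$ comes from an example in~\cite{LS23}, where being in the room in which $P$ is announced is a reason to believe $\up(P):P$. Accordingly, we have $\vdash[P]\pub:\up(P):P$.

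\begin{lemma}\label{l:nec}
\begin{enumerate}
\item If $\vdash A$, then $\vdash[C]A$. Each prefix $[\tau]$ provably commutes with the connectives, and $\vdash[\tau]H\leftrightarrow H$ for static $H$.
\item If $\vdash A$, then $\vdash g:A$ for a ground term $g$. If $\vdash_0A$, then $\vdash_0g:A$ for a static ground term $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Use induction on the derivation. Modus ponens is handled by $(\Norm)$. In all other cases we add $C$ to the front of $\tau$. The remaining claims follow from $(\Funct)$, $(\Norm)$, and $(\Indep)$ by induction on $\tau$.

2. Again use induction on the derivation. For axioms and axiom necessitation, $\CS$ supplies a constant. For modus ponens we use $(\App)$. The conclusion of $(\Up)$ or $(\Pub)$ is a report, so by $(\Pub)$ we can take $g=\pub$. In a static derivation this last case does not arise, and the other cases introduce only static formulas.
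\end{proof}

Repeated use of $(\App)$ shows, for $m\geq0$ and $t=g\cdot_{A_1}s_1\cdot_{A_2}\cdots\cdot_{A_m}s_m$, that
\begin{equation}\label{eq:chain}
\vdash\ t:B\ \leftrightarrow\ g:(A_1\to\cdots\to A_m\to B)\land\bigwedge_{i\leq m}s_i:A_i.
\end{equation}
If this formula is static, so is its derivation. With Lemma~\ref{l:nec} we obtain a form of the usual lifting lemma whose conclusion is an equivalence.

\begin{lemma}[Exact Lifting]\label{l:lift}
Assume $\vdash_0A_1\land\cdots\land A_m\to B$ and let $s_1,\ldots,s_m$ be static terms. Then there is a static term $t$ with
\[
\vdash_0\ t:B\ \leftrightarrow\ s_1:A_1\land\cdots\land s_m:A_m.
\]
\end{lemma}

\section{Semantics}

\begin{definition}[Subset Model]
A \emph{subset model} $\M=(W,W_0,V_1,V_0,E)$ consists of a set $W$ of worlds, a nonempty set $W_0\subseteq W$ of \emph{normal} worlds, and the following functions:
\begin{itemize}
\item $V_1$ gives each formula a truth value at each world of $W\setminus W_0$;
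\item $V_0$ gives each atomic proposition a truth value at each world of $W_0$;
\item $E$ assigns a set $E(\omega,a)\subseteq W$ to each $\omega\in W_0$ and each atomic term $a$.
\end{itemize}
\end{definition}

At a non-normal world $\omega$ we put $\M,\omega\Vdash A$ iff $V_1(\omega,A)=1$. We write $[[A]]_\M$ for the set of all worlds at which $A$ is true. At a normal world $\omega$, atomic propositions are evaluated by $V_0$, the connectives are classical, and
\begin{align*}
\M,\omega&\Vdash a:A&&\text{iff}\quad E(\omega,a)\subseteq[[A]]_\M,\text{ for atomic $a$;}\\
\M,\omega&\Vdash t\cdot_As:B&&\text{iff}\quad\M,\omega\Vdash t:(A\to B)\text{ and }\M,\omega\Vdash s:A;\\
\M,\omega&\Vdash(s+t):A&&\text{iff}\quad\M,\omega\Vdash s:A\text{ or }\M,\omega\Vdash t:A;\\
\M,\omega&\Vdash[C]A&&\text{iff}\quad\M^C,\omega\Vdash A.
\end{align*}
The \emph{updated model} $\M^C$ is obtained by replacing $E(\omega,\up(C))$ with
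\[
E(\omega,\up(C))\cap[[C]]_\M
\]
for every $\omega\in W_0$. This is a definition by induction on the size of the syntax tree, for all models at once. We write $\M^\tau$ for the result of the successive updates with the members of $\tau$.

In~\cite{LS23}, the function $E$ is also defined on complex terms and at non-normal worlds. These values do not enter the truth definition, so we omit them. Further, the update there intersects with $[[C]]_{\M^C}$. Since $\up(C)$ does not occur in $C$, the next lemma shows that this is the same operation.

\begin{lemma}\label{l:local}
If $\M$ and $\N$ differ at most in the interpretation of an atomic term $a$ that does not occur in $A$, then $[[A]]_\M=[[A]]_\N$.
\end{lemma}
\begin{proof}
Use induction on $A$, for all such pairs of models. If $A$ is $[D]B$, then $[[D]]_\M=[[D]]_\N$ by I.H. Hence $\M^D$ and $\N^D$ again differ at most at $a$, and I.H.\ applies to $B$. The other cases are immediate.
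\end{proof}

\begin{definition}[Public $\CS$-Model]
A subset model is a \emph{$\CS$-model} if we have $E(\omega,c)\subseteq[[A]]_\M$ for all $\omega\in W_0$ and $(c,A)\in\CS$. It is \emph{public} if, for all $\omega\in W_0$, each non-normal world in $E(\omega,\pub)$ satisfies every report.
\end{definition}

Variables remain free of any closure condition. Indeed, take one normal world $\omega$ and one non-normal world $\upsilon$. Put $E(\omega,x)=\{\upsilon\}$ and interpret all other atomic terms by $\emptyset$. This is a public $\CS$-model, and by choosing $V_1$ we can make $x$ justify exactly the members of any given set of formulas.

\section{Soundness}\label{sec:sound}

\begin{theorem}[Soundness]\label{th:sound}
If $\vdash A$, then $A$ is true at all normal worlds of all public $\CS$-models. Moreover, every subset model with $W=W_0$ is a public $\CS$-model.
\end{theorem}
\begin{proof}
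The axioms hold at all normal worlds of all subset models. For $(\Indep)$ this is Lemma~\ref{l:local}, and for the others it is immediate.

Let $B$ be a formula $[\tau_1]d_1:\ldots:[\tau_n]d_n:A$ as in Definition~\ref{def:cs}. Updates change neither $V_1$ nor the interpretation of constants. So induction on $n$ gives $[[B]]_{\M^\tau}=[[B]]_\M$ for all $\M$ and $\tau$, and it gives $[[B]]_\M=W$ if $W=W_0$. The first fact shows that axiom necessitation is sound. The second yields the last claim of the theorem, publicity being vacuous if $W=W_0$.

Modus ponens is sound. Assume that the premise of $(\Up)$ holds at all normal worlds of $\M$. Let $\N=\M^{\tau,C,\rho}$ and let $\upsilon$ belong to the interpretation of $\up(C)$ at some normal world of $\N$. Since updates only shrink interpretations, we have $\M^\tau,\upsilon\Vdash C$. Then $\N,\upsilon\Vdash C$, by the premise if $\upsilon$ is normal and because $V_1$ is unchanged otherwise. Thus the conclusion holds.

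Finally, assume that $[\tau]U$ holds at all normal worlds of a public model $\M$, and let $\upsilon\in E(\omega,\pub)$. Then $\M^\tau,\upsilon\Vdash U$, by assumption if $\upsilon$ is normal and by publicity otherwise. Thus $(\Pub)$ is sound.
\end{proof}

Some condition like publicity is needed for a realization theorem. The formula $[P]\Box\Box P$ is valid in $\PAL$, but we have the following.

\begin{lemma}\label{l:needpub}
There is a $\CS$-model with a normal world at which $[P]s:t:P$ is false for all terms $s$ and $t$.
\end{lemma}
\begin{proof}
Suppose that $\upsilon\in E(\omega,a)$ for all atomic $a$ and that the formulas true at $\upsilon$ are closed under modus ponens. By induction on $t$, if $t:A$ is true at $\omega$, then $A$ is true at $\upsilon$.

Let $\N$ have two worlds $\omega_0,\omega_1$, both normal, with $P$ true only at $\omega_1$. Interpret every atomic term everywhere by $\{\omega_0,\omega_1\}$. By our observation, no formula $t:P$ is true at $\omega_1$. Now let $\M$ have a normal world $\omega$ and a non-normal world $\upsilon$ that satisfies exactly the formulas true at $\N,\omega_1$. Put $E(\omega,a)=\{\upsilon\}$ for all $a$. Since $\N$ is a $\CS$-model, so is $\M$. Also $\M^P=\M$. If $s:t:P$ were true at $\omega$, then $t:P$ would be true at $\upsilon$, which is not the case.
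\end{proof}

\begin{remark}\label{rem:pers}
The axiom $(\Pers)$ of~\cite{LS23}, namely $\up(A):B\to[A]\up(A):B$, is not sound for higher-order $B$. In the model $\N$ above, $\up(P):P$ is false everywhere, while in $\N^P$ it is true everywhere. Hence the instance with $A=P$ and $B=\lnot\up(P):P$ fails. This is why we use the rule $(\Up)$.
\end{remark}

\section{Faithful Realizations}\label{sec:faithful}

\emph{Modal formulas} are given by $\varphi::=P_i\mid\lnot\varphi\mid\varphi\to\varphi\mid\Box\varphi\mid[\varphi]\varphi$. They are evaluated in Kripke models $\K=(W,R,V)$ with an arbitrary relation $R$. The clause for announcements is that of~\cite{GG97}:
\[
\K,\omega\models[\gamma]\psi\quad\text{iff}\quad\K^\gamma,\omega\models\psi,
\]
where $\K^\gamma$ keeps all worlds and keeps the pairs $(\omega,\upsilon)\in R$ with $\K,\upsilon\models\gamma$. The logic $\PAL$ is the set of valid modal formulas.

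Each occurrence of a subformula of $\varphi$ has a \emph{context}, the sequence of announcements under which it is evaluated. The context of $\varphi$ is empty. The immediate subformulas of $\lnot\psi$, $\psi\to\chi$, and $\Box\psi$ inherit the context. If $[\gamma]\psi$ has context $\sigma$, then $\gamma$ has context $\sigma$ and $\psi$ has context $\sigma,\gamma$. Thus in a context $\gamma_1,\ldots,\gamma_k$, the occurrence $\gamma_i$ itself has context $\gamma_1,\ldots,\gamma_{i-1}$.

A \emph{realization} $r$ of $\varphi$ replaces each occurrence of $\Box$, within announcements too, with a term. We write $\psi^r$ and $\sigma^r$ for the images of an occurrence $\psi$ and a context $\sigma$. The realization is \emph{uniform} if two occurrences of the same formula have the same image whenever their contexts agree as sequences of formulas.

With invertible application, mere provability of a realization says little. For suitable constants, both sides of
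\[
c\cdot_\bot x:P\ \to\ d\cdot_\bot x:Q
\]
are equivalent to $x:\bot$. So the invalid formula $\Box P\to\Box Q$ has a provable realization, and the same happens in $\JUS$. We therefore require that realizations preserve meaning.

\begin{definition}[Faithful Realization]
A subset model $\M$ is \emph{based on} the Kripke model $\K=(W,R,V)$ if its set of worlds is $W$, all worlds are normal, $V_0=V$, and $E(\omega,x)=\{\upsilon\mid\omega R\upsilon\}$ for all $\omega$ and all variables $x$. The other atomic terms may be interpreted arbitrarily.

A realization $r$ of $\varphi$ is \emph{faithful} if
\[
\K,\omega\models[\sigma]\psi\quad\text{iff}\quad\M,\omega\Vdash[\sigma^r]\psi^r
\]
for each occurrence $\psi$ in $\varphi$ with context $\sigma$, each $\K$, each $\M$ based on $\K$, and each world $\omega$.
\end{definition}

\begin{theorem}[Realization]\label{th:main}
Let $\CS$ be axiomatically appropriate. Every modal formula $\varphi$ has a uniform and faithful realization $r$ such that the following are equivalent:
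\begin{enumerate}
\item $\varphi$ is valid;
\item $\vdash\varphi^r$;
\item $\varphi^r$ is true at all normal worlds of all public $\CS$-models.
\end{enumerate}
Moreover, $\varphi^r$ is provably equivalent to a static formula. A box with context $\sigma$ is realized by a term of the form~\eqref{eq:ramsey}, where $\sigma^r=C_1,\ldots,C_k$, the term $g$ is ground, and $s$ and $A$ are static.
\end{theorem}

By Theorem~\ref{th:sound}, any modal formula with a provable faithful realization is valid. So $\PAL$ consists of exactly the modal formulas that have such a realization.

\section{Static Realization}\label{sec:static}

\begin{theorem}\label{th:static}
Let $\Phi$ be a finite set of announcement-free modal formulas that is closed under subformulas. There are static terms $t_\psi$, for $\Box\psi\in\Phi$, with the following property. Let $h$ fix atomic propositions, commute with the connectives, and satisfy $h(\Box\psi)=t_\psi:h(\psi)$. Then for each Boolean combination $\theta$ of members of $\Phi$:
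\begin{enumerate}
\item if $\theta$ is valid, then $\vdash_0h(\theta)$;
\item if $\M$ is based on $\K$, then $\K,\omega\models\theta$ iff $\M,\omega\Vdash h(\theta)$.
\end{enumerate}
\end{theorem}

The difficulty can be seen in the valid formula
\[
\Box\lnot\Box P\land\Box(\lnot\Box P\to P)\ \to\ \Box P.
\]
The term $t_P$ occurs inside the realized premises. It cannot be obtained from them by an application, since it would then occur in its own annotation. We will choose the terms for short formulas first, using provisional descriptions of the longer ones. Later evidence is then admitted only if it does not disturb the choices already made.

\begin{proof}
Let $\Box\psi_1,\ldots,\Box\psi_n$ be the boxed members of $\Phi$ in order of increasing size. Let $\Phi_i$ consist of those members of $\Phi$ that are Boolean combinations of atomic propositions and $\Box\psi_1,\ldots,\Box\psi_i$. Then $\psi_{i+1}\in\Phi_i$ and $\Phi_n=\Phi$.

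The \emph{type} of a world in a Kripke model is the set of members of $\Phi$ true there. Let $T$ be the finite set of all types of worlds in Kripke models. Given a set $L$ of atomic propositions from $\Phi$ and a set $S\subseteq T$, take disjoint models with one chosen world of each type in $S$. Add a new world that has valuation $L$ and sees exactly the chosen worlds. Its type is denoted by $\langle L,S\rangle$. We have
\begin{equation}\label{eq:root}
\Box\psi_j\in\langle L,S\rangle\quad\text{iff}\quad\psi_j\in\alpha\text{ for all }\alpha\in S.
\end{equation}

A \emph{state} is a maximal $\vdash_0$-consistent set of static formulas. As usual, $\vdash_0A$ iff $A$ belongs to every state. By soundness, the static formulas true at a world of a model based on $\K$ form a state. Let $L(\Gamma)$ be the set of atomic propositions from $\Phi$ that belong to the state $\Gamma$. A function $d$ from states to $T$ is \emph{definable} if $d(\Gamma)$ depends only on which of finitely many fixed static formulas belong to $\Gamma$. In this case there are Boolean combinations $D_\alpha$ of these formulas such that $D_\alpha\in\Gamma$ iff $d(\Gamma)=\alpha$.

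For $i=0,\ldots,n$ we construct $h$ on $\Phi_i$, a definable function $d_i$ with defining formulas $D^i_\alpha$, and static terms $s^i_\alpha$ for $\alpha\in T$. We put
\[
X^i_\alpha\ :=\ s^i_\alpha:\lnot D^i_\alpha\qquad\text{and}\qquad S_i(\Gamma):=\{\alpha\in T\mid X^i_\alpha\notin\Gamma\}.
\]
So $S_i(\Gamma)$ is the set of types that are not ruled out at stage $i$. The following will hold for every state $\Gamma$.
\begin{itemize}
\item[(I1)] For $\theta\in\Phi_i$ we have $h(\theta)\in\Gamma$ iff $\theta\in d_i(\Gamma)$.
\item[(I2)] For $j\leq i$ we have $h(\Box\psi_j)\in\Gamma$ iff $\psi_j\in\alpha$ for all $\alpha\in S_i(\Gamma)$.
\item[(I3)] If $\Gamma$ is the state of a world $\omega$ in a model based on $\K$, then $d_i(\Gamma)$ is the type of $\omega$ in $\K$, and $S_i(\Gamma)$ is the set of types of the successors of $\omega$.
\end{itemize}

\emph{Stage $0$.} Fix a variable $x$ and let $\theta^x$ result from $\theta$ by realizing every box with $x$. Define
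\[
d_0(\Gamma):=\begin{cases}
\{\theta\in\Phi\mid\theta^x\in\Gamma\}&\text{if this set belongs to $T$,}\\
\langle L(\Gamma),\emptyset\rangle&\text{otherwise,}
\end{cases}
\]
and $s^0_\alpha:=x$. The function $d_0$ is definable. In both cases the atomic propositions in $d_0(\Gamma)$ are those of $L(\Gamma)$, which gives (I1). Condition (I2) is empty. In a model based on $\K$, the formula $\theta^x$ holds at the same worlds as $\theta$ does in $\K$. Hence $D^0_\alpha$ holds exactly at the worlds of type $\alpha$, and $x:\lnot D^0_\alpha$ says that no successor has type $\alpha$. This gives (I3).

\emph{Stage $i+1$.} By (I1) we have
\[
\vdash_0\bigwedge\{\lnot D^i_\alpha\mid\psi_{i+1}\notin\alpha\}\ \to\ h(\psi_{i+1}).
\]
Lemma~\ref{l:lift} yields a static term $t_{\psi_{i+1}}$ with
\[
\vdash_0\ t_{\psi_{i+1}}:h(\psi_{i+1})\ \leftrightarrow\ \bigwedge\{X^i_\alpha\mid\psi_{i+1}\notin\alpha\}.
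\]
This defines $h$ on $\Phi_{i+1}$. Together with (I2), it shows for all $j\leq i+1$ that
\begin{equation}\label{eq:old}
h(\Box\psi_j)\in\Gamma\quad\text{iff}\quad\psi_j\in\alpha\text{ for all }\alpha\in S_i(\Gamma).
\end{equation}
Put $d_{i+1}(\Gamma):=\langle L(\Gamma),S_i(\Gamma)\rangle$. This function is definable. By~\eqref{eq:root} and~\eqref{eq:old}, condition (I1) for $i+1$ holds for $\Box\psi_1,\ldots,\Box\psi_{i+1}$. It also holds for atomic propositions, and hence for all of $\Phi_{i+1}$.

It remains to define $s^{i+1}_\alpha$. Let $J_\alpha:=\{j\leq i+1\mid\psi_j\notin\alpha\}$. For $j\in J_\alpha$, condition (I1) for $i+1$ gives $\vdash_0h(\psi_j)\to\lnot D^{i+1}_\alpha$. So Lemma~\ref{l:lift} yields a static term $u_j$ with
\[
\vdash_0\ u_j:\lnot D^{i+1}_\alpha\ \leftrightarrow\ h(\Box\psi_j).
\]
Let $u$ be the sum of $x$ and all these $u_j$. Now apply Lemma~\ref{l:lift} to the terms $s^i_\alpha$ and $u$ and the tautology $\lnot D^i_\alpha\land\lnot D^{i+1}_\alpha\to\lnot D^{i+1}_\alpha$. By $(\Sum)$, the resulting term $s^{i+1}_\alpha$ satisfies
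\begin{equation}\label{eq:step}
\vdash_0\ X^{i+1}_\alpha\ \leftrightarrow\ X^i_\alpha\land\Bigl(x:\lnot D^{i+1}_\alpha\ \lor\bigvee_{j\in J_\alpha}h(\Box\psi_j)\Bigr).
\end{equation}
In particular, $S_i(\Gamma)\subseteq S_{i+1}(\Gamma)$.

To check (I2), let $j\leq i+1$. If $h(\Box\psi_j)\notin\Gamma$, then by~\eqref{eq:old} some member of $S_i(\Gamma)$, and so of $S_{i+1}(\Gamma)$, does not contain $\psi_j$. Now assume $h(\Box\psi_j)\in\Gamma$ and $\psi_j\notin\alpha$. Then $j\in J_\alpha$, and $X^i_\alpha\in\Gamma$ by~\eqref{eq:old}. So~\eqref{eq:step} gives $\alpha\notin S_{i+1}(\Gamma)$.

To check (I3), consider a model based on $\K$. By (I3) for $i$ and~\eqref{eq:root}, the function $d_{i+1}$ maps the state of each world to the type of that world. Hence $x:\lnot D^{i+1}_\alpha$ says that no successor has type $\alpha$, and so does $X^i_\alpha$. By~\eqref{eq:step}, the formulas $X^{i+1}_\alpha$ and $X^i_\alpha$ hold at the same worlds. This gives (I3) for $i+1$ and completes the construction.

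Let $\theta$ be a Boolean combination of members of $\Phi$. By (I1) for $n$, we have $h(\theta)\in\Gamma$ iff $\theta$ holds at the worlds of type $d_n(\Gamma)$. If $\theta$ is valid, then $h(\theta)$ belongs to every state, which is the first claim. The second claim follows by (I3).
\end{proof}

\section{Realization of Announcements}\label{sec:dynamic}

A term of the form~\eqref{eq:ramsey} does its job only after the updates with $C_1,\ldots,C_k$. For nested beliefs, the agent also needs a reason to believe that it does. Both facts must survive further updates, including repetitions of earlier ones. The following notion keeps track of this.

\begin{definition}
We write $\tau\sqsubseteq\rho$ if $\tau$ is a subsequence of $\rho$, not necessarily a contiguous one. A report $U$ is \emph{$\tau$-settled} if $\vdash[\rho]U$ for all $\rho$ with $\tau\sqsubseteq\rho$. We write $\vdash_\tau A$ if there are $\tau$-settled reports $U_1,\ldots,U_m$, with $m\geq0$, such that
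\[
\vdash U_1\to\cdots\to U_m\to A.
\]
\end{definition}

The set of formulas $A$ with $\vdash_\tau A$ contains all theorems and is closed under modus ponens. So we may reason propositionally with $\vdash_\tau$.

\begin{lemma}\label{l:settled}
\begin{enumerate}
\item If $\vdash_\tau A$ and $\tau\sqsubseteq\rho$, then $\vdash_\rho A$ and $\vdash[\rho]A$.
\item If $\vdash_{\tau,C}A$, then $\vdash_\tau[C]A$.
\item If $\vdash_\tau A$, then $\vdash_\tau g:A$ for a ground term $g$.
\item If $\vdash_\tau C\leftrightarrow H$ for a static $H$, then $\vdash_{\tau,C}\up(C):C$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first three parts, let $U_1,\ldots,U_m$ witness the assumption.

1. Each $U_i$ is $\rho$-settled, so $\vdash_\rho A$. Further, $\vdash[\rho]U_i$ for each $i$, so $\vdash[\rho]A$ by Lemma~\ref{l:nec}.

2. By Lemma~\ref{l:nec} we have $\vdash[C]U_1\to\cdots\to[C]U_m\to[C]A$. Each $[C]U_i$ is a report. It is $\tau$-settled because $\tau\sqsubseteq\rho$ implies $\tau,C\sqsubseteq\rho,C$.

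3. Lemma~\ref{l:nec} gives a ground term $g_0$ with $\vdash g_0:(U_1\to\cdots\to U_m\to A)$. Put $g:=g_0\cdot_{U_1}\pub\cdot_{U_2}\cdots\cdot_{U_m}\pub$. By~\eqref{eq:chain},
\[
\vdash\pub:U_1\to\cdots\to\pub:U_m\to g:A.
\]
Each $\pub:U_i$ is a report, and it is $\tau$-settled by $(\Pub)$.

4. We show that the report $\up(C):C$ is $(\tau,C)$-settled. If $\tau,C\sqsubseteq\rho$, we can write $\rho=\rho_1,C,\rho_2$ with $\tau\sqsubseteq\rho_1$. By the first part and Lemma~\ref{l:nec}, both $[\rho_1]C$ and $[\rho]C$ are provably equivalent to $H$. Hence $\vdash[\rho_1](C\to[C][\rho_2]C)$, and $(\Up)$ yields $\vdash[\rho]\up(C):C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
List the occurrences of subformulas of $\varphi$ in post-order, treating $\gamma$ before $\chi$ in $[\gamma]\chi$. Then each occurrence comes after its proper subformulas and after the members of its context. All recursions and inductions below follow this list.

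To each occurrence $\psi$ we assign an announcement-free formula $\psi^*$. The operation ${}^*$ fixes atomic propositions and commutes with the connectives. Further,
\[
([\gamma]\chi)^*:=\chi^*\qquad\text{and}\qquad(\Box\chi)^*:=\Box(\gamma_1^*\to\cdots\to\gamma_k^*\to\chi^*),
\]
where $\gamma_1,\ldots,\gamma_k$ is the context of $\Box\chi$. If $\psi$ has context $\sigma$, then
\begin{equation}\label{eq:reduce}
[\sigma]\psi\leftrightarrow\psi^*\quad\text{is valid.}
\end{equation}
This follows by induction. For a box, I.H.\ shows that the announcements $\gamma_1,\ldots,\gamma_k$ retain exactly those successors that satisfy $\gamma_1^*,\ldots,\gamma_k^*$ in the original model.

Let $\Phi$ be the set of all subformulas of the formulas $\psi^*$. Take $h$ from Theorem~\ref{th:static} and put $H_\psi:=h(\psi^*)$. These formulas are static. We define $r$ so that
\begin{equation}\label{eq:claim}
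\vdash_{\sigma^r}\ \psi^r\leftrightarrow H_\psi
\end{equation}
for each occurrence $\psi$ with context $\sigma$. There are three cases.
\begin{enumerate}
\item $\psi$ is an atomic proposition, a negation, or an implication. Then~\eqref{eq:claim} follows by propositional reasoning, using I.H.\ for the immediate subformulas.

\item $\psi$ is $[\gamma]\chi$. By I.H.\ we have $\vdash_{\sigma^r,\gamma^r}\chi^r\leftrightarrow H_\chi$. Lemma~\ref{l:settled}.2 and Lemma~\ref{l:nec} give $\vdash_{\sigma^r}[\gamma^r]\chi^r\leftrightarrow H_\chi$. This is~\eqref{eq:claim} since $H_\psi=H_\chi$.

\item $\psi$ is $\Box\chi$. Let $\sigma=\gamma_1,\ldots,\gamma_k$, and write $C_i:=\gamma_i^r$ and $\tau:=\sigma^r$. The formula $H_\psi$ has the form $s:A$ with a static term $s$ and
\[
A\ =\ H_{\gamma_1}\to\cdots\to H_{\gamma_k}\to H_\chi.
\]
By I.H.\ we have $\vdash_{C_1,\ldots,C_{i-1}}C_i\leftrightarrow H_{\gamma_i}$. Parts 1 and 4 of Lemma~\ref{l:settled} yield
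\begin{equation}\label{eq:ups}
\vdash_\tau C_i\leftrightarrow H_{\gamma_i}\qquad\text{and}\qquad\vdash_\tau\up(C_i):C_i.
\end{equation}
By I.H.\ we also have $\vdash_\tau\chi^r\leftrightarrow H_\chi$. Hence $\vdash_\tau A\to C_1\to\cdots\to C_k\to\chi^r$. By Lemma~\ref{l:settled}.3 there is a ground term $g$ with
\begin{equation}\label{eq:g}
\vdash_\tau g:(A\to C_1\to\cdots\to C_k\to\chi^r).
\end{equation}
We realize the box by
\[
t:=g\cdot_As\cdot_{C_1}\up(C_1)\cdot_{C_2}\cdots\cdot_{C_k}\up(C_k).
\]
By~\eqref{eq:chain}, the formula $t:\chi^r$ is provably equivalent to the conjunction of $s:A$, the formula in~\eqref{eq:g}, and the formulas $\up(C_i):C_i$. Thus~\eqref{eq:ups} and~\eqref{eq:g} give $\vdash_\tau t:\chi^r\leftrightarrow s:A$, which is~\eqref{eq:claim}.
\end{enumerate}
We choose the same $g$ whenever $\tau$, $A$, and $\chi^r$ are the same. Then $r$ is uniform.

From~\eqref{eq:claim}, Lemma~\ref{l:settled}.1, and Lemma~\ref{l:nec} we obtain
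\[
\vdash[\sigma^r]\psi^r\leftrightarrow h(\psi^*).
\]
By Theorem~\ref{th:sound}, this equivalence holds in every model based on a Kripke model. So $r$ is faithful by Theorem~\ref{th:static}.2 and~\eqref{eq:reduce}. For $\psi=\varphi$ we get $\vdash\varphi^r\leftrightarrow h(\varphi^*)$, where the right side is static.

It remains to prove the three statements equivalent. If $\varphi$ is valid, then so is $\varphi^*$. Hence $\vdash h(\varphi^*)$ by Theorem~\ref{th:static}.1, and so $\vdash\varphi^r$. The second statement implies the third by soundness. The third implies the first by faithfulness, since for each $\K$ there is a public $\CS$-model based on $\K$.
\end{proof}

\begin{remark}
Small formulas can often be realized more economically by hand. For the Moore sentence $\mu=P\land\lnot\Box P$, the formula $[\mu]\Box\lnot\mu$ is valid. Put $C:=P\land\lnot x:P$ and $U:=\up(C):C$. Let $u:=c\cdot_C\up(C)$, where $(c,C\to P)\in\CS$. The formula $U\to\lnot(P\land\lnot u:P)$ is provable and hence justified by a ground term $g$. With $(\Up)$ and $(\Pub)$ we get
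\[
\vdash[P\land\lnot x:P]\ \ g\cdot_U\pub:\lnot(P\land\lnot u:P).
\]
The update provides the new reason $u$ for $P$. Its publicity then provides a reason to believe that the Moore sentence has become false.
\end{remark}

\section{Realization in $\JPAL$ and $\OPAL$}\label{sec:old}

We now turn to the systems of~\cite{BKS14}, whose axioms we present in the prefixed style of Section~\ref{sec:syntax}. Terms are built from constants and variables by an unannotated application $\cdot$ and by $+$. In $\OPAL$ there are also unary operations $\Uparrow$ and $\Downarrow$. Formulas are built as before. Both systems have the following axioms, each with an arbitrary prefix $[\tau]$: the tautologies, $(\Funct)$, $(\Norm)$, and
\begin{gather*}
t:(A\to B)\to(s:A\to t\cdot s:B),\qquad s:A\lor t:A\to(s+t):A,\\
[C]P_i\leftrightarrow P_i,\qquad[C][D]A\leftrightarrow[C\land[C]D]A.
\end{gather*}
The last one is the \emph{iteration axiom}. Again with arbitrary prefixes, the \emph{update axioms} are
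\begin{align*}
\JPAL:\quad&t:(C\to[C]A)\leftrightarrow[C]t:A,\\
\OPAL:\quad&t:(C\to[C]A)\to[C]{\Uparrow}t:A,\qquad[C]t:A\to{\Downarrow}t:(C\to[C]A).
\end{align*}
The rules are modus ponens and axiom necessitation. The latter yields $[\tau_1]d_1:\ldots:[\tau_n]d_n:A$ for all $n\geq1$, all constants $d_i$, and all axioms $A$. As in Lemma~\ref{l:nec}, if $A$ is provable, then so are $[C]A$ and $g:A$ for some term $g$.

For $\tau=C_1,\ldots,C_k$ we put
\[
\pre(\tau):=\bigwedge_{i\leq k}[C_1]\ldots[C_{i-1}]C_i.
\]
A formula $[\tau]t:A$ is called \emph{prime}, and $t$ is its \emph{head}. A \emph{valuation} is a map $f$ from formulas to $\{0,1\}$ such that, for each $\tau$, we have $f([\tau]P_i)=f(P_i)$ and the map $A\mapsto f([\tau]A)$ respects the connectives. Any assignment of values to the atomic propositions and the prime formulas extends uniquely to a valuation. A valuation is \emph{admissible} for a system if it makes all its theorems true. Maximal consistent sets give admissible valuations, so each unprovable formula is false under one of them.

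\begin{theorem}\label{th:negative}
No realization of the valid formula~\eqref{eq:counter} is provable in $\JPAL$ or in $\OPAL$.
\end{theorem}
\begin{proof}
We work in the system that has the axioms of both. A valuation $f$ is admissible for it provided that:
\begin{itemize}
\item[(V1)] it satisfies the axioms for $\cdot$, $+$, $\Uparrow$, and $\Downarrow$;
\item[(V2)] $f([\tau]t:(C\to[C]A))=f([\tau][C]t:A)$ and\\
$f([\tau][C][D][\rho]t:A)=f([\tau][C\land[C]D][\rho]t:A)$;
\item[(V3)] it satisfies the conclusions of axiom necessitation.
\end{itemize}
Indeed, the iteration axiom follows from the second equation in (V2) by induction on formulas, and the axioms not mentioned hold under every valuation.

A realization of~\eqref{eq:counter} has the form $[F]D_1\to[G]D_2$, where $F$ is $s_1:Q$, $G$ is $s_2:\lnot\lnot Q$, and $D_1,D_2$ realize $P\leftrightarrow\Box P$.

\emph{Step 1: there is an admissible $f$ with $f(P)=0$ and $f(F)\neq f(G)$.}
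Choose $F_0\in\{F,G\}$ with a head of maximal length, and let $m$ be that length. Consider the Kripke model with one reflexive world at which all atomic propositions are false. Let $f_0(A)$ be the truth value there of the formula obtained from $A$ by replacing all terms with $\Box$. This replacement turns theorems into valid formulas, so $f_0$ is an admissible valuation. It makes $F$ and $G$ false.

Let $f$ make all atomic propositions false. For prime $B$ put $f(B)=1$ iff
\[
f_0(B)=1,\quad\text{or}\quad B=F_0,\quad\text{or}\quad\text{the head of $B$ is longer than $m$.}
\]
Exactly one of $F$ and $G$ is true under $f$, namely $F_0$.

Each axiom in (V1) amounts to implications from prime premises to a prime conclusion with a strictly longer head. If the head of the conclusion is longer than $m$, the conclusion is true. Otherwise the heads of the premises are shorter than $m$, so $f$ and $f_0$ agree on the premises. If these are true, then the conclusion is true under $f_0$ and hence under $f$.

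In each equation of (V2), the two prime formulas have the same head and the same value under $f_0$. Neither is $F_0$, because $F_0$ has an empty prefix and neither $Q$ nor $\lnot\lnot Q$ is an implication. So they have the same value under $f$. The formulas in (V3) are prime and true under $f_0$, hence true under $f$.

\emph{Step 2: the realization is false under an admissible valuation.}
We define a valuation $f'$ that behaves like a world whose only successor is $f$:
\[
f'([\tau]t:A):=f(\pre(\tau)\to[\tau]A),\qquad f'(P_i):=1-f(F)\text{ for all $i$}.
\]
The value of a prime formula does not depend on its head. So the axiom for $+$ holds, and the axiom for $\cdot$ holds because $f$ is a valuation. The update axioms of both systems hold because $\pre(\tau,C)$ is $\pre(\tau)\land[\tau]C$.

For the second equation in (V2), let $\tau_1=\tau,C,D,\rho$ and $\tau_2=\tau,C\land[C]D,\rho$. Since $f$ satisfies the iteration axiom, we have $f([\tau_1]A)=f([\tau_2]A)$. For the same reason, $f$ gives both $\pre(\tau_1)$ and $\pre(\tau_2)$ the value of
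\[
\pre(\tau)\land[\tau]C\land[\tau][C]D\land[\tau][C][D]\pre(\rho).
\]
The equation follows. For (V3), if $[\tau]d:A$ is given by axiom necessitation, then $A$ is provable. Hence $[\tau]A$ is provable and true under $f$. Thus $f'$ is admissible.

Since $f(P)=0$, every term $t$ satisfies
\[
f'([F]t:P)=1-f(F)=f'(P)\qquad\text{and}\qquad f'([G]t:P)=1-f(G)\neq f'(P).
\]
Therefore $f'([F]D_1)=1$ and $f'([G]D_2)=0$.
\end{proof}

So the restriction in the realization theorem of~\cite{BKS14} cannot be dropped. We finally show that, under this restriction, $\OPAL$ has a realization theorem as well. Occurrences outside announcements have their usual polarity, which $\Box$ and $[\gamma]$ preserve. The proof is semantic, in the spirit of Fitting~\cite{Fit05}, and proceeds by depth, as does Kuznets's realization of $\mathsf{K}$ without self-reference~\cite{Kuz10}.

\begin{theorem}\label{th:opal}
Every valid modal formula $\varphi$ with no box inside an announcement has a normal realization that is provable in $\OPAL$.
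\end{theorem}
\begin{proof}
In this proof, provability and admissibility refer to $\OPAL$. We consider only occurrences outside announcements. Their contexts are box-free, so a realization leaves them unchanged. The \emph{level} of an occurrence is the number of boxes above it.

Put $\pi_\sigma(A):=A$ for empty $\sigma$, and $\pi_{\sigma,C}(A):=\pi_\sigma(C\to[C]A)$. Induction on the length $k$ of $\sigma$ shows that the following are provable:
\begin{gather}
\pi_\sigma(A)\leftrightarrow(\pre(\sigma)\to[\sigma]A),\label{eq:pi}\\
[\sigma]t:A\to{\Downarrow}^kt:\pi_\sigma(A),\qquad t:\pi_\sigma(A)\to[\sigma]{\Uparrow}^kt:A.\label{eq:arrows}
\end{gather}

We define $r$ from the highest level downwards. For a boxed occurrence $o=\Box\chi_o$ with context $\sigma_o$ of length $k_o$, the formula $B_o:=\pi_{\sigma_o}(\chi_o^r)$ is then already defined. The box of a negative $o$ is realized by a new variable $x_o$. Let $o$ be positive. Call a set $N$ of negative boxed occurrences of the same level \emph{sufficient for $o$} if $\bigwedge_{n\in N}B_n\to B_o$ is provable. For each sufficient $N$, necessitation and application give a term $u_N$ such that
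\[
\bigwedge_{n\in N}{\Downarrow}^{k_n}x_n:B_n\ \to\ u_N:B_o
\]
is provable. Realize the box of $o$ by ${\Uparrow}^{k_o}u$, where $u$ is the sum of all $u_N$, or any constant if no set is sufficient. By~\eqref{eq:arrows}, for sufficient $N$ we can prove
\begin{equation}\label{eq:suff}
\bigwedge_{n\in N}[\sigma_n]n^r\ \to\ [\sigma_o]o^r.
\end{equation}

We claim that for each level $\ell$ and each admissible $f$ there are $\K$ and $\omega$ such that $\omega$ agrees with $f$ on atomic propositions and, for each occurrence $\psi$ of level $\ell$ with context $\sigma$:
\begin{itemize}
\item if $\psi$ is negative and $f([\sigma]\psi^r)=1$, then $\K,\omega\models[\sigma]\psi$;
\item if $\psi$ is positive and $f([\sigma]\psi^r)=0$, then $\K,\omega\not\models[\sigma]\psi$.
\end{itemize}
We use downward induction on $\ell$. Let $N$ be the set of negative boxed occurrences $n$ of level $\ell$ with $f([\sigma_n]n^r)=1$. Let $O$ be the set of positive boxed occurrences $o$ of level $\ell$ with $f([\sigma_o]o^r)=0$. At the highest level both sets are empty.

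Let $o\in O$. By~\eqref{eq:suff}, the set $N$ is not sufficient for $o$. So some admissible $f_o$ makes $B_o$ false and $B_n$ true for all $n\in N$. Take $\K_o,\omega_o$ from I.H.\ for $\ell+1$ and $f_o$. The formulas $\pre(\sigma_n)$ and $\pre(\sigma_o)$ are box-free, so they have the same values at $\omega_o$ as under $f_o$. By~\eqref{eq:pi} and I.H.,
\begin{align*}
\K_o,\omega_o&\models\pre(\sigma_n)\to[\sigma_n]\chi_n\quad\text{for all }n\in N,\\
\K_o,\omega_o&\not\models\pre(\sigma_o)\to[\sigma_o]\chi_o.
\end{align*}
Let $\K$ be the disjoint union of the models $\K_o$ together with a new world $\omega$. This world agrees with $f$ on atomic propositions and sees exactly the worlds $\omega_o$. Since $[\sigma]\Box\chi$ is equivalent to $\Box(\pre(\sigma)\to[\sigma]\chi)$, the claim holds for the boxed occurrences of level $\ell$. It holds for atomic propositions by construction. It extends to the other occurrences of level $\ell$ by induction on formulas. In the case $[\gamma]\chi$, the assertion is the same as for $\chi$ with context $\sigma,\gamma$. This proves the claim.

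If $\varphi^r$ were unprovable, it would be false under an admissible valuation. The claim for level $0$ would then give a countermodel to $\varphi$.
\end{proof}

\section{Conclusion}

The systems $\JPAL$ and $\OPAL$ both realize the part of $\PAL$ whose announcements do not mention beliefs, and both fail to realize the whole logic. Belief expansion in subset models, with an invertible sum and a witness for publicity, faithfully realizes all of $\PAL$. Invertibility is what allows different justification formulas to be provably equivalent, and hence to be announced with the same effect. For the realized formulas, it also restores the reduction to update-free formulas.

Several questions remain. Lemma~\ref{l:needpub} shows that publicity cannot simply be dropped, but we have not shown that the sum is needed in Theorem~\ref{th:main}. Our construction runs through all types over a set of formulas and produces large terms, so one may ask whether polynomial size can be achieved. It would also be interesting to treat introspective agents, truthful announcements over $\mathsf{S5}$, and private announcements.

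\begin{thebibliography}{99}

\bibitem{Art01}
Artemov, S.N.: Explicit provability and constructive semantics.
Bulletin of Symbolic Logic \textbf{7}(1), 1--36 (2001)

\bibitem{AF19}
Artemov, S.N., Fitting, M.: Justification Logic: Reasoning with Reasons.
Cambridge University Press (2019)

\bibitem{BRS15}
Baltag, A., Renne, B., Smets, S.: Revisable justified belief: preliminary report.
arXiv:1503.08141 (2015)

\bibitem{BKRSS10}
Bucheli, S., Kuznets, R., Renne, B., Sack, J., Studer, T.: Justified belief change.
In: LogKCA-10, pp.~135--155. University of the Basque Country Press (2010)

\bibitem{BKS11}
Bucheli, S., Kuznets, R., Studer, T.: Partial realization in dynamic justification logic.
In: WoLLIC 2011, LNAI 6642, pp.~35--51. Springer (2011)

\bibitem{BKS14}
Bucheli, S., Kuznets, R., Studer, T.: Realizing public announcements by justifications.
Journal of Computer and System Sciences \textbf{80}(6), 1046--1066 (2014)

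\bibitem{Fin75}
Fine, K.: Normal forms in modal logic.
Notre Dame Journal of Formal Logic \textbf{16}(2), 229--237 (1975)

\bibitem{Fit05}
Fitting, M.: The logic of proofs, semantically.
Annals of Pure and Applied Logic \textbf{132}(1), 1--25 (2005)

\bibitem{GG97}
Gerbrandy, J., Groeneveld, W.: Reasoning about information change.
Journal of Logic, Language and Information \textbf{6}, 147--169 (1997)

\bibitem{Kuz10}
Kuznets, R.: Self-referential justifications in epistemic logic.
Theory of Computing Systems \textbf{46}(4), 636--661 (2010)

\bibitem{KS13}
Kuznets, R., Studer, T.: Update as evidence: belief expansion.
In: LFCS 2013, LNCS 7734, pp.~266--279. Springer (2013)

\bibitem{KS19}
Kuznets, R., Studer, T.: Logics of Proofs and Justifications.
College Publications (2019)

\bibitem{Leh21}
Lehmann, E.: Subset Semantics for Justifications.
PhD thesis, University of Bern (2021)

\bibitem{LS19}
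Lehmann, E., Studer, T.: Subset models for justification logic.
In: WoLLIC 2019. Springer (2019). arXiv:1902.02707

\bibitem{LS23}
Lehmann, E., Studer, T.: Belief expansion in subset models.
arXiv:2310.03627 (2023)

\bibitem{Pla89}
Plaza, J.: Logics of public communications.
Synthese \textbf{158}(2), 165--179 (2007). First published in 1989

\bibitem{Ren12}
Renne, B.: Multi-agent justification logic: communication and evidence elimination.
Synthese \textbf{185}(S1), 43--82 (2012)

\end{thebibliography}

\end{document}
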